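# Do Bosonic Replicas Need Gaussian Disorder?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We justify the bosonic replica method for a large class of non-Gaussian chiral random matrices at fixed topological charge. The off-diagonal block is any deterministic matrix of bounded norm plus a matrix of independent centred entries. The entries have uniformly integrable squares and arbitrary variances of the same order. Either both matrices are real, or the random entries are complex with $\mathbb Ex^2=0$. If the chiral condensate is nonzero, the microscopic spectrum is shown to converge to that of the chiral Gaussian ensemble. The bosonic partition function, normalised by the massless determinant, then converges to the noncompact $\sigma$ model and is determined by its values at integer replica numbers. The replica and thermodynamic limits commute for every multipoint Green function. In the complex case, the Painlevé equation holds for every replica number with positive real part.

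---

***Introduction.***—The replica method recovers a Green function from the behaviour of a partition function near $n=0$, although its field theory is defined only at integer $n$. Whether this can give nonperturbative results has been disputed since the critique of Verbaarschot and Zirnbauer [2]. Integrability led to exact answers for fermionic and graded replicas [3].

Osipov and Kanzieper [1] then treated the bosonic $\sigma$ model [4] of the chiral Gaussian unitary ensemble (chGUE). They derived a Painlevé equation at integer $n$, assumed that it persists for real $n$, and recovered the known microscopic density [5]. They conjectured that bosonic replicas are reliable for any matrix model.

Such a conjecture includes a universality problem at the hard edge. Complex Gaussian matrices with a deterministic part were treated in Ref. [6]. Tao and Vu [7] proved universality for independent centred entries of equal variance with a bounded moment of high order. Che and Lopatto [8] treated sparse matrices. Cipolloni, Erdős and Schröder [9] treated scalar shifts of i.i.d. matrices with all moments finite. Under second-moment and anticoncentration assumptions, Ref. [10] gives the order of magnitude of the small singular values.

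Here we prove hard-edge universality with an arbitrary bounded mean, an arbitrary profile of comparable variances, and two moments only. We deduce the conjecture of Ref. [1] for these ensembles, in the normalised form stated below. The continuation in $n$ is proved as part of the argument.

***The ensemble and its replicas.***—Let $\mathbb F=\mathbb R$ for $\beta=1$ and $\mathbb F=\mathbb C$ for $\beta=2$, and put $\theta=\beta/2$. Fix an integer $\nu\ge0$ and consider

$$\mathcal H=\begin{pmatrix}0&W\\W^\dagger&0\end{pmatrix},\qquad W=A+N^{-1/2}X\in\mathbb F^{N\times(N+\nu)} .$$

Let $\sigma_1\le\dots\le\sigma_N$ be the singular values of $W$. All data may depend on $N$. We assume the following, with $K$ fixed.

**(A1)** $A$ is deterministic and $\|A\|\le K$.

**(A2)** The entries $x_{ij}$ of $X$ are independent and centred, with $s_{ij}=\mathbb E|x_{ij}|^2\in[1/K,K]$. If $\beta=2$, then $\mathbb Ex_{ij}^2=0$. The family $|x_{ij}|^2$ is uniformly integrable over $i,j,N$.

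**(A3)** There is a condensate $\Sigma\in(0,\infty)$ in the sense of Banks and Casher [11]:

$$\lim_{\eta\downarrow0}\limsup_{N\to\infty}|\Sigma_N(\eta)-\Sigma|=0,\qquad \Sigma_N(\eta)=\frac1N\,\mathbb E\sum_j\frac{\eta}{\eta^2+\sigma_j^2}.$$

Condition (A3) involves only the macroscopic spectrum. For example, let $s_{ij}=1$, and let the singular value distribution of $A$ converge to $\mu_A$, with $\int a^{-2}d\mu_A>1$. Lemma 3 below then gives (A3) with $\int(a^2+\Sigma^2)^{-1}d\mu_A=1$. The standard Gaussian ensemble has $\Sigma=1$.

Set $\zeta_j=2N\Sigma\sigma_j$ and, for $\omega>0$,

$$\mathcal X(\omega)=\prod_j\Big(1+\frac{\omega^2}{\zeta_j^2}\Big),\qquad g(\omega)=\sum_j\frac{2\omega}{\omega^2+\zeta_j^2}.$$

The microscopic Green function is $\operatorname{Tr}(\omega+2iN\Sigma\mathcal H)^{-1}=\nu/\omega+g(\omega)$. The normalised bosonic partition function is

$$Z^{(N)}_{\mathbf n}(\boldsymbol\omega)=\mathbb E\prod_{a=1}^p\mathcal X(\omega_a)^{-\theta n_a},\qquad \operatorname{Re}n_a>0, \tag{1}$$

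where the integrand is zero if $\zeta_1=0$. Dividing by the massless determinant does not change logarithmic mass derivatives. It does make (1) bounded in $\mathbf n$, and this will remove the ambiguity of the continuation.

**Theorem.** *Assume (A1)–(A3).*

*(a) The sequence $(\zeta_j)$ converges in finite-dimensional distributions to the same limit as in the standard Gaussian ensemble with the same $\beta$ and $\nu$. All correlation measures converge vaguely, and all mixed moments of the $g(\omega_a)$ converge.*

*(b) The function (1) has a limit $Z_{\mathbf n}$. For positive integers $n_a$ with sum $n$,*

$$Z_{\mathbf n}(\boldsymbol\omega)=\mathbb E\exp\Big[-\frac\theta4\operatorname{Tr}\hat\omega^2(GG^\dagger)^{-1}\Big]. \tag{2}$$

*Here $G$ is an $n\times(n+\nu)$ standard Gaussian matrix over $\mathbb F$, and the diagonal matrix $\hat\omega$ contains $\omega_a$ with multiplicity $n_a$. Moreover, $Z_{\mathbf n}$ is the only bounded holomorphic continuation of (2) to $\{\operatorname{Re}n_a>0\}$.*

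*(c) With the limits $n\downarrow0$ and $N\to\infty$ taken in either order,*

$$(-\theta n)^{-p}\,\partial_{\omega_1}\cdots\partial_{\omega_p}Z^{(N)}_{n,\dots,n}(\boldsymbol\omega)\longrightarrow\lim_{N\to\infty}\mathbb E\prod_{a=1}^pg(\omega_a).$$

*(d) Let $\beta=2$ and $p=1$, and let a dot denote $\omega\partial_\omega$. For every $n$ with $\operatorname{Re}n>0$, the function $y=\dot Z_n/Z_n-n(n+\nu)$ satisfies, wherever $Z_n\ne0$,*

$$\dddot y-4\ddot y+4\big[1-n^2-(n+\nu)^2\big]\dot y+6\dot y^2-8y\dot y+4\omega^2(y-\dot y+n^2)=0. \tag{3}$$

***Carrying the condensate to the microscopic scale.***—We first show that the macroscopic quantity $\Sigma$ also governs the levels at distance $O(1/N)$ from the origin. There are four ingredients: (i) anticoncentration, (ii) the macroscopic saddle point, (iii) a description of almost null vectors obtained from one bosonic replica, and (iv) a cavity identity.

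A *minor* is obtained from $W$ by deleting a bounded number of prescribed rows and columns. All estimates are uniform in their choice. Constants $c,C$ depend only on the data in (A1)–(A3) unless indicated, and $N$ is taken large after all other parameters are fixed. "W.h.p." means with probability tending to one. The rows of $A$, $X$ and $\sqrt NW$ are $a_i$, $x_i$ and $\rho_i=\sqrt Na_i+x_i$. We write $\xi_j=N\sigma_j$.

*(i) Anticoncentration.* Call a vector $v$ *spread* if $\|v\|_1\ge c_0\sqrt N\|v\|$.

**Lemma 1.** *The following holds for a sufficiently small $c_0>0$. Let $B$ be a minor or the adjoint of one.*

*(a) With probability at least $1-e^{-cN}$, every $v$ with $\|Bv\|\le c_0\|v\|$ is spread.*

*(b) Let $\rho$ be a row of $\sqrt NB$. Let $0\le M\le1$ be a deterministic matrix of trace $\ell$ whose range consists of spread vectors. Then*

$$\mathbb P(\rho M\rho^\dagger\le c\ell)\le2e^{-c\ell},\qquad \mathbb P(\rho M\rho^\dagger\le\epsilon\ell)\le C_q(\epsilon+N^{-1/2})^q\quad\text{if }\ell\ge2q>0 .$$

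*Proof.* Taylor expansion and uniform integrability give

$$|\mathbb Ee^{i\operatorname{Re}(x_{ij}\tau)}|\le e^{-c|\tau|^2}\qquad(\tau\in\mathbb F,\ |\tau|\le c). \tag{4}$$

(a) We use the small-ball method of Ref. [12]. Put $F(v)=N^{-1}\sum_\rho\min(1,|\operatorname{Re}\rho v|)$, summed over the rows of $\sqrt NB$. Then $F(v)\le\|Bv\|$. By (4), $\mathbb EF(v)\ge c$ for every unit vector $v$.

Let $\mathcal V$ be the set of unit vectors with $\|v\|_1\le\delta\sqrt N$. Symmetrisation and contraction give

$$\mathbb E\sup_{\mathcal V}|F-\mathbb EF|\le4N^{-1/2}\,\mathbb E\sup_{\mathcal V}|yv|,\qquad y=N^{-1/2}\sum_\rho\pm\rho,$$

with independent signs. Truncating the entries of $X$ at level $L$ splits $y$ as $y'+y''$. Here $\mathbb E|y_j'|^4\le C_L$, and $\sup_j\mathbb E|y_j''|^2\to0$ as $L\to\infty$. On $\mathcal V$, Hölder's inequality gives $|yv|\le\delta^{1/2}N^{1/4}\|y'\|_4+\|y''\|$.

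Choose $L$ large and then $\delta$ small. The bounded-differences inequality gives $\inf_{\mathcal V}F\ge c/2$ with probability at least $1-e^{-c'N}$.

(b) Let $\mathsf g$ be a Gaussian vector with $\mathbb Ee^{i\operatorname{Re}(w\mathsf g)}=e^{-\|w\|^2}$ for row vectors $w$. Put $y=(\lambda M)^{1/2}\mathsf g$, so that $\mathbb Ee^{-\lambda\rho M\rho^\dagger}=\mathbb Ee^{i\operatorname{Re}\rho y}$.

Since $y$ is spread, its coordinates of modulus at most $2\|y\|/(c_0\sqrt N)$ have $\ell^1$ mass at least $c_0\sqrt N\|y\|/2$. They therefore carry a fixed fraction of $\|y\|^2$. When $\|y\|^2\le cN$, we may apply (4) to them. As $\det(1+c\lambda M)\ge(1+c\lambda)^\ell$, we obtain

$$\mathbb Ee^{-\lambda\rho M\rho^\dagger}\le(1+c\lambda)^{-\ell/2}+\mathbb P(\|y\|^2>cN).$$

For a small constant $\lambda$, the last term is at most $e^{-N}$, and Markov's inequality gives the first bound. For $\lambda=1/(\epsilon\ell)$, the two terms are at most $C_q\epsilon^q$ and $C_q(\epsilon N)^{-q}$. This gives the second bound for $\epsilon\ge N^{-1/2}$, and hence for all $\epsilon$. ∎

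Fix $t>0$, and let $B$ be $W$ with $k\ge0$ rows deleted. Define

$$M=t^2(t^2+N^2B^\dagger B)^{-1},\qquad \ell=\ell_t(B)=\operatorname{Tr}M,\qquad \Gamma_i=N\big[(t^2+N^2BB^\dagger)^{-1}\big]_{ii}.$$

Let $M_i$ and $\ell_i$ refer to $B$ with row $i$ also deleted. The Schur complement formula and interlacing give

$$\Gamma_i=\frac1{t^2/N+\rho_iM_i\rho_i^\dagger},\qquad \ell=k+\nu+\frac{t^2}N\sum_i\Gamma_i,\qquad \ell\le\ell_i\le\ell+1. \tag{5}$$

**Lemma 2.** *For $p\ge1$, with $C_p$ independent of $t$ and $k$,*

$$\mathbb E\big[(\ell_i\Gamma_i)^p;\ \ell_i\ge20p\big]\le C_p. \tag{6}$$

*Every moment of $\ell_t(W)$ is bounded in $N$. Furthermore,*

$$\mathbb E\sum_{j>k}\frac1{t^2+\xi_j^2}\le\frac Ck\quad(k\ge20),\qquad \limsup_N\mathbb P(\xi_1\le\epsilon)\le C\epsilon. \tag{7}$$

*Proof.* Condition on all rows except $i$. Discard the part of $M_i$ belonging to singular values above $c_0$, whose trace is $O(t^2/N)$. By Lemma 1(a), the remainder has spread range outside an event of probability $e^{-cN}$. Lemma 1(b) with $q=5p$, together with $\ell_i\Gamma_i\le2N^2/t^2$, proves (6).

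If $k\ge20p$, the restriction in (6) holds automatically. The moment bound now follows from (5) and $\ell_t(W)\le\ell_t(B)$. By interlacing, the sum in (7) is at most $N^{-1}\sum_i\Gamma_i$, whose mean is at most $C/k$.

For the last bound we use the distance argument of Ref. [13]. Suppose $\xi_1\le\epsilon$. Outside an exponentially unlikely event, the corresponding left singular vector is spread, so $cN$ of its coordinates have modulus at least $c/\sqrt N$. For each such $i$, the row $\rho_i$ is within $C\epsilon$ of the span of the other rows.

For a given $i$, the latter event has probability at most $C(\epsilon+N^{-1/4})$. This is Lemma 1(b) with $q=1/2$, applied to the projection on a null vector of the other rows. Markov's inequality completes the proof. ∎

*(ii) The saddle point.* Write $S_{ij}=s_{ij}/N$, and identify vectors with diagonal matrices. For fixed $\eta>0$, consider

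$$\begin{gathered}d=\eta+S\tilde r,\qquad \tilde d=\eta+S^Tr,\qquad r=\operatorname{diag}R,\qquad \tilde r=\operatorname{diag}\tilde R,\\ R=(d+A\tilde d^{-1}A^\dagger)^{-1},\qquad \tilde R=(\tilde d+A^\dagger d^{-1}A)^{-1}.\end{gathered} \tag{8}$$

Brouwer's theorem gives a solution with $r_i,\tilde r_j\in[0,1/\eta]$, and we fix one. For positive diagonal matrices $D,\tilde D$, put

$$\mathcal L(D,\tilde D)=\log\det\begin{pmatrix}D&A\\-A^\dagger&\tilde D\end{pmatrix}.$$

The determinant is a polynomial in $D_i,\tilde D_j$ whose coefficients are squared moduli of minors of $A$. Thus $\mathcal L$ is convex in $(\log D,\log\tilde D)$. In these variables, its gradient at $(d,\tilde d)$ is $(d_ir_i,\tilde d_j\tilde r_j)$.

The next lemma is the deterministic equivalent of Hachem, Loubaton and Najim [14]. We include a proof under our assumptions.

**Lemma 3.** *For fixed $\eta$, each of $N^{-1}\sum r_i$, $N^{-1}\sum\tilde r_j$ and $N^{-1}\sum\eta/(\eta^2+\sigma_j^2)$ equals $\Sigma_N(\eta)+o_{\mathbb P}(1)$. Also,*

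$$\log\det(\eta^2+W^\dagger W)=\mathcal L(d,\tilde d)-r^TS\tilde r+o_{\mathbb P}(N).$$

*Proof.* The normalised trace and the normalised log-determinant have derivatives of orders one to three bounded by $C_\eta/N$ in each entry of $W$. Their variances are therefore $O(1/N)$, by the Efron–Stein inequality.

Replacing one entry by a Gaussian with the same covariance changes their means by $o(N^{-2})$, by Taylor expansion and uniform integrability. We may thus assume that $X$ is Gaussian.

Put $W_\tau=A+\sqrt{\tau/N}X$ and

$$\mathsf G=\begin{pmatrix}\eta+(1-\tau)S\tilde r&W_\tau\\-W_\tau^\dagger&\eta+(1-\tau)S^Tr\end{pmatrix}^{-1},\qquad \hat S=\begin{pmatrix}0&S\\S^T&0\end{pmatrix}.$$

Let $\hat r=(r,\tilde r)$ and $\hat g=\operatorname{diag}\mathsf G$. We have $\|\mathsf G\|\le1/\eta$, and $\hat g=\hat r$ at $\tau=0$. Gaussian integration by parts gives

$$\partial_\tau\mathbb E\mathsf G=\mathbb E\,\mathsf G\operatorname{diag}\big(\hat S(\hat r-\hat g)\big)\mathsf G+O_\eta(N^{-1/2}),$$

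$$\partial_\tau\mathbb E\log\det\mathsf G^{-1}=\mathbb E\big[\tfrac12\hat g^T\hat S\hat g-\hat g^T\hat S\hat r\big]+o(N).$$

The error terms occur only for $\beta=1$. They come from the matrix with entries $\hat S_{ab}\mathsf G_{ba}$, whose Hilbert–Schmidt norm is $O_\eta(N^{-1/2})$.

Each component of $\hat S\hat g$ is $C_\eta/N$-Lipschitz in $X$, so Gaussian concentration gives $\mathbb E\|\hat S(\hat g-\mathbb E\hat g)\|_\infty\to0$. Gronwall's inequality yields $\|\mathbb E\hat g-\hat r\|_\infty\to0$ uniformly in $\tau$. Integrating the second identity over $[0,1]$ finishes the proof. ∎

By (A3), for small $\eta$ and large $N$, the matrices $d,\tilde d,R,\tilde R$ have spectra in an interval $[c,C]$ that does not depend on $\eta$.

*(iii) Almost null vectors.* Let $B$ again be $W$ with $k$ rows deleted. Call $v$ *soft* if $\|Bv\|\le N^{-1/4}\|v\|$. Put $O=\sum_ia_i^\dagger a_i/d_i^2$, summed over the rows present in $B$. For a Hermitian matrix $\Pi$, let $\lambda(\Pi)=\operatorname{Tr}\Pi/\operatorname{Tr}\tilde R$ and define the seminorm

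$$\Delta(\Pi)=\frac1N\sum_i\Big|\sum_jS_{ij}\Pi_{jj}-\lambda(\Pi)d_i\Big|+\frac1N\Big|\operatorname{Tr}O\big(\Pi-\lambda(\Pi)\tilde R\big)\Big|.$$

The next lemma says that every soft vector has the profile of the saddle point. The reason is that a bosonic field can be translated along a soft vector at almost no cost, while a change of its profile is exponentially costly.

**Lemma 4.** *(a) There is a sequence $\delta_N\to0$ such that, w.h.p., all soft vectors satisfy $\|v\|_\infty\le\delta_N\|v\|$.*

*(b) Given $\epsilon>0$, let $\eta$ be sufficiently small. Then, w.h.p., $\Delta(vv^\dagger)\le2\epsilon$ for all soft $v$ with $\|v\|^2=N$.*

*Proof.* (a) Let $b$ be column $j$ of $B$, let $B'$ consist of the other columns, and put $M'=\eta^2(\eta^2+B'B'^\dagger)^{-1}$. For a soft unit vector,

$$|v_j|^2\le2\eta^2\big[(\eta^2+B^\dagger B)^{-1}\big]_{jj}=\frac{2\eta^2}{\eta^2+b^\dagger M'b}.$$

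By Lemma 3 and interlacing, w.h.p. $\operatorname{Tr}M'\ge N\eta\Sigma/2$ for all $j$. Singular values above $c_0$ contribute only $O(N\eta^2)$ to this trace. Lemma 1 and a union bound give $b^\dagger M'b\ge c\eta$ for all $j$. Hence $\|v\|_\infty^2\le C\eta$ w.h.p., for every small $\eta$. This proves (a), and we may take $\delta_N\ge N^{-1/4}$.

(b) Let $\mu$ be the Gaussian probability measure on $\mathbb F^{N+\nu}$ with weight $e^{-\theta\phi^\dagger\Lambda\phi}$, where $\Lambda=\eta+B^\dagger B/\eta$. Normalise $d\phi$ so that this weight has integral $\det\Lambda^{-\theta}$. Since $B^\dagger B\le W^\dagger W$, Lemma 3 gives, w.h.p.,

$$\det\Lambda^{-\theta}\ge e^{-\eta N}\mathcal Z,\qquad \mathcal Z=\eta^{\theta N}e^{-\theta[\mathcal L(d,\tilde d)-r^TS\tilde r]}. \tag{9}$$

Define

$$\mathcal U=\big\{\phi:\ \Sigma/4\le\|\phi\|^2/N\le4\Sigma+2,\ \ \|\phi\|_\infty\le2\delta_N\sqrt N\big\},$$

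and let $\Omega=\{\phi\in\mathcal U:\Delta(\phi\phi^\dagger)>\epsilon\}$. We claim that, w.h.p.,

$$\mu(\Omega)\le e^{-c_\epsilon N},\qquad\text{with $c_\epsilon>0$ independent of $\eta$.} \tag{10}$$

*Averaging over the disorder.* For $\phi\in\mathcal U$, put $D_i(\phi)=\eta+\sum_jS_{ij}|\phi_j|^2\in[c,C]$. Lindeberg replacement gives, uniformly in $i$ and $\phi$,

$$\mathbb Ee^{-\theta|(W\phi)_i|^2/\eta}=(\eta/D_i)^\theta e^{-\theta|a_i\phi|^2/D_i}+o(1).$$

Let $L_N\to\infty$ so slowly that the error is relatively $o(1)$ whenever $|a_i\phi|^2\le L_N$. The other indices, together with the deleted ones, form a set $E$ of size $o(N)$. We bound their factors by one. Writing $A_E$ for $A$ with these rows set to zero, we get

$$\mathbb Ee^{-\theta\|B\phi\|^2/\eta}\le e^{o(N)}\prod_{i=1}^N(\eta/D_i)^\theta\;e^{-\theta\phi^\dagger A_E^\dagger D^{-1}A_E\phi}.$$

Partition $\mathcal U$ into $e^{o(N)}$ cells, on each of which $E$ is constant and $D(\phi)$ is within $o(1)$ of a fixed vector $D$ in the supremum norm. Such a partition exists by Maurey's sampling argument. Indeed, sample $\lceil\sqrt N\rceil$ columns of $(s_{ij})$ with probabilities $|\phi_j|^2/\|\phi\|^2$. By Hoeffding's inequality, some sample has its average within $N^{-1/8}$ of the mean in every coordinate. There are $e^{o(N)}$ possible samples and sets $E$, and it remains to discretise $\|\phi\|$.

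*Comparison with the saddle point.* On a cell, set $y_i=d_i/D_i$ and $\tilde D_j=\eta+\sum_iS_{ij}r_iy_i$. Then

$$\phi^\dagger\tilde D\phi=\eta\|\phi\|^2+\sum_ir_iy_i(D_i-\eta)+o(N)=\eta\|\phi\|^2+r^TS\tilde r+O(\eta N).$$

Let $\mu_{\rm cell}$ be the centred Gaussian probability measure with covariance $\mathcal C=(\tilde D+A_E^\dagger D^{-1}A_E)^{-1}$. Replacing $A_E$ by $A$ changes $\log\det\mathcal C$ by $o(N)$. Therefore

$$\mathbb E\int_{\Omega\cap\rm cell}e^{-\theta\phi^\dagger\Lambda\phi}d\phi\le\mathcal Z\,e^{C\eta N-\theta[\mathcal L(D,\tilde D)-\mathcal L(d,\tilde d)]}\,\mu_{\rm cell}(\Omega\cap\text{cell}). \tag{11}$$

Put $\pi_{ij}=r_iS_{ij}\tilde r_j\ge c/N$ and $\bar y_j=\sum_i\pi_{ij}y_i/\sum_i\pi_{ij}$. Then $\tilde D_j/\tilde d_j=\bar y_j+O(\eta)$. The row and column sums of $\pi$ are $d_ir_i+O(\eta)$ and $\tilde d_j\tilde r_j+O(\eta)$. Convexity of $\mathcal L$, followed by uniform concavity of the logarithm on $[c,C]$, gives

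$$\mathcal L(D,\tilde D)-\mathcal L(d,\tilde d)\ge\sum_{i,j}\pi_{ij}\log\frac{\bar y_j}{y_i}-C\eta N\ge cN\operatorname{Var}(y)-C\eta N, \tag{12}$$

where $\operatorname{Var}(y)$ is the empirical variance of the $y_i$.

Choose $\epsilon'$ small in terms of $\epsilon$, and $\eta$ much smaller than $\epsilon'$. If $\operatorname{Var}(y)>\epsilon'$, then (12) bounds the right side of (11) by $\mathcal Ze^{-c\epsilon'N}$.

Otherwise, let $1/\lambda_0$ be the average of the $y_i$. In root mean square, $D-\lambda_0d$ and $\tilde D-\tilde d/\lambda_0$ are $O(\sqrt{\epsilon'})$. It follows that $\|\mathcal C-\lambda_0\tilde R\|_{\rm HS}\le C\sqrt{\epsilon'N}$.

By concentration of Gaussian quadratic forms, $\|\phi\|^2$ and $\phi^\dagger O\phi$ lie within $C\sqrt{\epsilon'}N$ of $\lambda_0\operatorname{Tr}\tilde R$ and $\lambda_0\operatorname{Tr}O\tilde R$, except on a set of $\mu_{\rm cell}$-measure $e^{-c\epsilon'N}$. On the cell, these estimates imply $\Delta(\phi\phi^\dagger)\le C\sqrt{\epsilon'}<\epsilon$. So (11) is again at most $\mathcal Ze^{-c\epsilon'N}$.

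Summing over cells and using Markov's inequality and (9) proves (10).

*Translation.* Fix a realisation of $B$ satisfying (a), (10) and $\operatorname{Tr}\Lambda^{-1}/N\in[\Sigma/2,2\Sigma]$. Let $v$ be soft with $\|v\|^2=N$, and draw $\phi$ from $\mu$. Since $\|\Lambda^{-1}\|\le1/\eta$, the three vectors $\phi$ and $\phi\pm v$ lie in $\mathcal U$ with probability $1-o(1)$, uniformly in $v$.

The law of $\phi\pm v$ has a density with respect to $\mu$ whose $L^2(\mu)$ norm is $e^{\theta v^\dagger\Lambda v}\le e^{2\eta N}$. For $\eta<c_\epsilon/8$, Cauchy–Schwarz and (10) show that some $\phi$ has all three vectors in $\mathcal U\setminus\Omega$. Now apply $\Delta$ to

$$2vv^\dagger=(\phi+v)(\phi+v)^\dagger+(\phi-v)(\phi-v)^\dagger-2\phi\phi^\dagger .\qquad∎$$

*(iv) The cavity identity.* We can now pass directly to the microscopic scale.

**Lemma 5.** *For every $\epsilon>0$,*

$$\lim_{t\to\infty}\limsup_{N\to\infty}\mathbb P\big(|\ell_t(W)/t-\Sigma|>\epsilon\big)=0 .$$

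*Proof.* Delete a large number $k$ of rows, so that $\ell\ge k$. Sums over $i$ will run over the remaining rows. Set

$$\kappa_i=\frac1\ell\sum_js_{ij}M_{jj}\in[1/K,K],\qquad b_i=\frac N\ell\,a_iMa_i^\dagger,\qquad \Sigma'=\frac1N\operatorname{Tr}\tilde R.$$

The eigenvectors of $M$ that are not soft contribute $O(t^2N^{-1/2})$ to its trace. Lemma 4 therefore gives $\Delta(NM/\ell)\le3\epsilon$ w.h.p. Combining this with the identity $R=d^{-1}-d^{-1}A\tilde RA^\dagger d^{-1}$ and Lemma 3, we find

$$\frac1N\sum_i\Big|\kappa_i-\frac{d_i}{\Sigma'}\Big|=O(\epsilon),\qquad \frac1N\sum_i\frac{\kappa_i-b_i}{d_i^2}=1+O(\epsilon). \tag{13}$$

For a given $i$, put

$$\alpha=Na_iM_ia_i^\dagger,\qquad \gamma=\sqrt Na_iM_ix_i^\dagger,\qquad z=t^2/N+x_iM_ix_i^\dagger .$$

Then $1/\Gamma_i=\alpha+z+2\operatorname{Re}\gamma$ and $M=M_i-\Gamma_iM_i\rho_i^\dagger\rho_iM_i$. These give the exact identity

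$$\ell b_i=\alpha-\Gamma_i|\alpha+\gamma|^2=z-\Gamma_i|z+\gamma|^2. \tag{14}$$

Condition on the other rows. In the next two paragraphs, errors refer to $k\to\infty$ and are uniform in $i$ and $t$, once $N$ is large.

The off-diagonal part of $x_iM_ix_i^\dagger$ has variance at most $C\ell_i$. Its diagonal part, divided by $\ell_i$, is an average of independent uniformly integrable variables with weights at most $1/k$. Also, $M_i-M\ge0$ has trace at most one. Hence $\mathbb E|z/\ell-\kappa_i|\to0$.

The conditional second moment of $\gamma$ is at most $K\alpha$, so $\gamma=o_{\mathbb P}(\sqrt{\alpha z})$. It follows that $1/\Gamma_i=(\alpha+z)(1+o_{\mathbb P}(1))$, and then that $\Gamma_i|z+\gamma|^2=\Gamma_iz^2+o_{\mathbb P}(\ell)$. Thus (14) yields

$$\kappa_i-b_i-\ell\Gamma_i\kappa_i^2\longrightarrow0$$

in probability. The convergence also holds in $L^1$, because $0\le b_i\le z/\ell$ and $\ell\Gamma_i$ is bounded in $L^2$ by (6).

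Insert this in the second relation of (13). Use the first relation, (6) and Cauchy–Schwarz to replace $\kappa_i/d_i$ by $1/\Sigma'$. For large $k$, Eq. (5) gives

$$\frac{\ell(\ell-k-\nu)}{t^2}=\frac1N\sum_i\ell\Gamma_i=\Sigma'^2+O_{\mathbb P}(\sqrt\epsilon),$$

with bounds independent of $t$. By (A3), we may choose $\eta$ so that $|\Sigma'-\Sigma|\le\epsilon$. Finally, $|\ell-\ell_t(W)|\le k$. Let $t\to\infty$ and then $\epsilon\to0$. ∎

Lemma 5 and (7) show that each $\xi_j$ is tight in $(0,\infty)$, and that the sequence $(\xi_j^{-2})$, padded with zeros, is tight in $\ell^1$. Let $\xi$ now denote any subsequential limit, and put

$$u_j=\frac{t^2}{t^2+\xi_j^2},\qquad U_1=\sum_ju_j,\qquad U_2=\sum_ju_j^2.$$

Lemma 5 gives $U_1/t\to\Sigma$ in probability as $t\to\infty$. By the continuity theorem for Stieltjes transforms, $t^{-1}\sum_j\delta_{\xi_j/t}$ converges vaguely, in probability, to $(2\Sigma/\pi)\,dx$. Consequently, for every fixed $L$, as $t,J\to\infty$,

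$$\frac{U_2}t\to\frac\Sigma2,\qquad \max_{J<j\le LJ}\Big|\frac{2\Sigma\xi_j}{\pi j}-1\Big|\to0\qquad\text{in probability}. \tag{15}$$

Letting $t\downarrow0$ in the limiting form of (7) also gives

$$\mathbb E\sum_{j>k}\xi_j^{-2}\le C/k\qquad(k\ge20). \tag{16}$$

***From the condensate to the level statistics.***—We next show that $\xi$ is a logarithmic gas, and that (15) and (16) determine such a gas uniquely. The first step uses the sampling and projection argument of Tao and Vu [7].

**Lemma 6.** *There are $m\times(m+\nu)$ matrices $H_m=K^{-1/2}G_m+T_m$, with $G_m$ standard Gaussian and independent of $T_m$, for which the following holds. As $m\to\infty$, the decreasing eigenvalue sequence of $(mH_mH_m^\dagger)^{-1}$ converges in law in $\ell^1$ to $(\xi_j^{-2})$.*

*Proof.* By (7), $Y=(N^2WW^\dagger)^{-1}$ exists w.h.p. and has tight norm. We have $NY_{ii}\le(1+t^2\|Y\|)\Gamma_i$, where $\Gamma_i$ refers to $W$. For large $t$, Lemma 5 makes $\ell_t(W)\ge40$ with probability close to one. Hence (6) shows that $\mathcal Y=N^{-1}\sum_i(NY_{ii})^2$ is tight.

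Choose a list $I$ of $m$ independent uniform row indices; they are distinct w.h.p. The matrix $(N/m)Y_{II}$ has the same nonzero eigenvalues as

$$\frac Nm\sum_{i\in I}Y^{1/2}e_ie_i^\dagger Y^{1/2}.$$

Given $W$, this sum has mean $Y$. Its mean square Hilbert–Schmidt deviation and the variance of its trace are both at most $\mathcal Y/m$. Its eigenvalues and their sum therefore approximate those of $Y$ as $m\to\infty$.

Let $V$ be an orthonormal basis of the kernel of $W$ with the rows $I$ deleted. W.h.p. it has $m+\nu$ columns, and the Schur complement formula gives

$$NY_{II}=(HH^\dagger)^{-1},\qquad H=(\rho_iV)_{i\in I}.$$

By Lemma 4(a), the largest row norm of $V$ tends to zero in probability. Condition on $I$ and $V$. By Lindeberg's theorem, the vectors $x_iV$ can be coupled, up to $o_{\mathbb P}(1)$, with independent Gaussian rows of covariances $V^\dagger\operatorname{diag}(s_{i\cdot})V\ge1/K$.

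Thus $H=K^{-1/2}G_m+T_m+o_{\mathbb P}(1)$ with the required independence. Since $(HH^\dagger)^{-1}$ is tight for fixed $m$, the error does not affect its limit. Take $N$ large in terms of $m$ along the chosen subsequence. For nonnegative sequences, convergence of the coordinates and of the sum implies convergence in $\ell^1$. ∎

**Lemma 7.** *For every $J$, the conditional density of $x_j=\xi_j^2$, $j\le J$, given $(x_l)_{l>J}$, is proportional on $0<x_1<\dots<x_J$ to*

$$\prod_{i<j\le J}(x_j-x_i)^\beta\prod_{j\le J}w(x_j),\qquad w(x)=x^{\theta(\nu+1)-1}\mathbf 1_{x<x_{J+1}}\prod_{l>J}\Big(1-\frac x{x_l}\Big)^\beta. \tag{17}$$

*Proof.* For the moment, let $\xi_j$ denote $\sqrt m$ times the singular values of $H_m$. Their density is proportional to

$$\prod_{i<j}|\xi_i^2-\xi_j^2|^\beta\prod_j\xi_j^{\beta(\nu+1)-1}e^{-\theta K\xi_j^2/m}\;f(\xi).$$

Here $f$ is the average of $\exp[\theta K(2\operatorname{Re}\operatorname{Tr}T_m^\dagger H-\|T_m\|_{\rm HS}^2)]$ over $T_m$ and over the Haar-distributed singular vectors of a matrix $H$ with singular values $\xi_j/\sqrt m$.

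As an everywhere finite Laplace transform, $f$ is smooth and log-convex on $\mathbb R^m$. It is invariant under permutations and sign changes. Hence the forces $\psi_j=\partial_j\log f$ are ordered:

$$0\le\psi_1\le\psi_2\le\cdots\qquad\text{when }0\le\xi_1\le\xi_2\le\cdots. \tag{18}$$

Put $\chi_j=\xi_ju_j^2/t$. Let $F\in[0,1]$ be a fixed smooth function of $U_1/t$, equal to one below $2\Sigma$ and zero above $3\Sigma$. Integrate by parts along the vector field $(F\chi_j)_j$, using

$$\frac{\xi_i\chi_i-\xi_j\chi_j}{\xi_i^2-\xi_j^2}=\frac{u_iu_j(u_i+u_j-1)}t .$$

There is no boundary term at zero or at collisions. The field is bounded and $F\chi_j\psi_j\ge0$, so a cutoff at infinity can be removed by monotone convergence.

The diagonal terms, the power $\xi_j^{\beta(\nu+1)-1}$ and the derivatives of $F\chi_j$ contribute $O(U_1/t)$. The Gaussian factor contributes $O(tU_1/m)$. For $t\ge1$ we obtain

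$$\mathbb E\Big[F\sum_j\chi_j\psi_j\Big]=\frac\beta t\,\mathbb E\big[FU_1(U_1-2U_2)\big]+O(1)+O(t^2/m).$$

Let $m\to\infty$ and then $t\to\infty$. By Lemma 6 and (15), the right side is $o(t)$. In the same limit, $F=1$ and $\sum_{j>J}\chi_j\ge ct$ with probability tending to one. By (18), $\psi_J\to0$ in probability as $m\to\infty$.

Set $h=f(\xi)/f(0,\dots,0,\xi_{J+1},\dots,\xi_m)$. Evenness and convexity give $0\le\log h\le J\xi_J\psi_J$, so $h\to1$ in probability.

Let $P$ be the true conditional law of the first $J$ points, and let $P_0$ be that law with $f$ omitted. Since $h\ge1$,

$$\frac{dP}{dP_0}=h\,P(1/h)\ge P(1/h).$$

The mean total variation distance between $P$ and $P_0$ is thus at most $\mathbb E(1-1/h)\to0$.

Finally, the Gaussian factor tends to one on $[0,\xi_{J+1}]$, and the law (17) depends continuously on $(1/x_l)_{l>J}\in\ell^1$. Lemma 6 allows us to pass to the limit. ∎

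Conditioning on exterior points is a familiar tool for invariant logarithmic gases [15]. At the hard edge it combines well with the Holley–Preston inequality [16]: if probability densities on $\mathbb R^J$ satisfy $f'(x\vee y)f(x\wedge y)\ge f'(x)f(y)$ for all $x,y$, then $f'$ stochastically dominates $f$.

*Proof of part (a).* Take two independent subsequential limits $x$ and $\tilde x$ of $(\zeta_j^2)$. They may come from different ensembles with the same $\beta$ and $\nu$. Put $x'=(1+\epsilon)\tilde x$, with $\epsilon$ small. Property (17) is invariant under dilations, so it holds for $x$ and $x'$, with weights $w$ and $w'$.

Choose $L$ large and then $J$ large. By (15) and (16), the following hold with probability arbitrarily close to one:

- $x_l'\ge x_l$ for $J<l\le LJ$, and $x'_{LJ}\ge2x_{J+1}$;
- $\sum_{J<l\le2J}(1/x_l-1/x_l')\ge c\epsilon/J$;
- $\sum_{l>LJ}1/x_l'\le c\epsilon/(2J)$.

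On this event, for $0<s<x_{J+1}$,

$$\frac1\beta\,\partial_s\log\frac{w'(s)}{w(s)}=\sum_{l>J}\Big(\frac1{x_l-s}-\frac1{x_l'-s}\Big)\ge\sum_{J<l\le2J}\Big(\frac1{x_l}-\frac1{x_l'}\Big)-2\sum_{l>LJ}\frac1{x_l'}\ge0 .$$

The ordered chamber is a lattice, and the Vandermonde factor is log-supermodular on it. The Holley–Preston inequality therefore orders the two conditional laws.

It follows that $\mathbb E\Psi(x)\le\mathbb E\Psi((1+\epsilon)\tilde x)$ for every bounded continuous increasing function $\Psi$ of finitely many coordinates. Let $\epsilon\downarrow0$ and exchange the two limits. Their laws coincide.

Thus $(\zeta_j^{-2})$ converges in law in $\ell^1$, and the limit is that of the standard Gaussian ensemble. Both $g(\omega)$ and the number of $\zeta_j$ in a bounded interval are dominated by multiples of $\ell_t(W)$ for a suitable $t$. Lemma 2 then gives convergence of moments and correlation measures. ∎

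***The σ model and the replica limit.***—The quantities $\mathcal X(\omega)$ and $g(\omega)$ are continuous functions of $(\zeta_j^{-2})\in\ell^1$, and $\mathcal X\ge1$. Hence (1) converges to a universal function $Z_{\mathbf n}$, which is holomorphic and bounded by one.

To evaluate it at integers, take the standard Gaussian ensemble. Let $\Phi$ be an independent $N\times n$ standard Gaussian matrix, whose columns are the bosonic fields. Then

$$Z^{(N)}_{\mathbf n}=\mathbb E\exp\Big[-\frac\theta{4N}\operatorname{Tr}\hat\omega^2\,\Phi^\dagger(XX^\dagger)^{-1}\Phi\Big].$$

By rotation invariance and the Schur complement formula, $\Phi^\dagger(XX^\dagger)^{-1}\Phi$ has the law of $(\Phi^\dagger\Phi)^{1/2}(GG^\dagger)^{-1}(\Phi^\dagger\Phi)^{1/2}$. Since $\Phi^\dagger\Phi/N\to1$, Eq. (2) follows.

A bounded holomorphic function in the right half-plane that vanishes at all positive integers is zero, because those points violate the Blaschke condition. Applying this in each variable proves part (b).

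For part (c), the expression in question equals

$$\mathbb E\prod_ag(\omega_a)\,\mathcal X(\omega_a)^{-\theta n}.$$

The integrands are uniformly integrable by Lemma 2, and $\mathbb P(\zeta_1=0)\to0$ by (7). Both iterated limits are therefore equal to $\lim_N\mathbb E\prod_ag(\omega_a)$.

For part (d), rescale the Wishart matrix in (2). At positive integer $n$ this gives

$$Z_n(\omega)=\text{const}\cdot\omega^{n(n+\nu)}\,\tilde Z_{n,\nu+n}(\omega),\qquad \tilde Z_{n,\nu'}(\omega)=\int_{Q>0}dQ\,\det{}^{\nu'-n}Q\;e^{-\frac\omega2\operatorname{Tr}(Q+Q^{-1})},$$

where $Q$ is an $n\times n$ Hermitian matrix. This is the bosonic $\sigma$ model of Refs. [1,4]. The differential equation of Ref. [1], written for $y=\omega\partial_\omega\log\tilde Z_{n,\nu'}$, is (3) with $\nu'$ in place of $n+\nu$. So (3) holds at all positive integers.

Multiply the left side of (3) by $Z_n^4$. The result is a polynomial in $n$, $Z_n$ and its first four derivatives. Every derivative $(\omega\partial_\omega)^j\log\mathcal X$ with $j\ge1$ is bounded by $C_j\,\omega g(\omega)$, which has all moments. At fixed $\omega$, the polynomial is therefore holomorphic and of polynomial growth in $\operatorname{Re}n>0$. After division by a power of $1+n$, it is bounded and vanishes at the positive integers. It vanishes identically, which completes the proof of the Theorem. ∎

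The continuation proved here moves the charge of the $\sigma$ model along with the replica number, $\nu'=\nu+n$. Reference [1] keeps the charge fixed and imposes boundary conditions at noninteger $n$. The two paths meet at $n=0$, and the present one needs no boundary conditions.

For $\beta=2$, part (a) and the Gaussian formula [5] identify the limiting density. The Green function produced by the replica limit (c) thus belongs, for every ensemble satisfying (A1)–(A3), to

$$\varrho(\zeta)=\nu\,\delta(\zeta)+\frac{|\zeta|}2\Big[J_\nu^2(\zeta)-J_{\nu-1}(\zeta)J_{\nu+1}(\zeta)\Big].$$

The result of Ref. [1] is the Gaussian case with $A=0$, $s_{ij}=1$ and $p=1$. Unlike Refs. [7,9], our argument gives no rate of convergence. It does not address the unnormalised averages $\mathbb E\det^{-n}$ at nonzero $n$, variance profiles with zeros, or the critical case $\Sigma=0$.

---

**References**

[1] V. Al. Osipov and E. Kanzieper, *Are bosonic replicas faulty?*, Phys. Rev. Lett. **99**, 050602 (2007).

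[2] J. J. M. Verbaarschot and M. R. Zirnbauer, J. Phys. A **18**, 1093 (1985).

[3] E. Kanzieper, Phys. Rev. Lett. **89**, 250201 (2002); K. Splittorff and J. J. M. Verbaarschot, Phys. Rev. Lett. **90**, 041601 (2003).

[4] D. Dalmazi and J. J. M. Verbaarschot, Nucl. Phys. B **592**, 419 (2001); Y. V. Fyodorov, Nucl. Phys. B **621**, 643 (2002).

[5] J. J. M. Verbaarschot and I. Zahed, Phys. Rev. Lett. **70**, 3852 (1993); P. J. Forrester, Nucl. Phys. B **402**, 709 (1993).

[6] T. Guhr and T. Wettig, Nucl. Phys. B **506**, 589 (1997); A. D. Jackson, M. K. Şener and J. J. M. Verbaarschot, Nucl. Phys. B **506**, 612 (1997).

[7] T. Tao and V. Vu, Geom. Funct. Anal. **20**, 260 (2010); arXiv:0903.0614.

[8] Z. Che and P. Lopatto, *Universality of the least singular value for sparse random matrices*, Electron. J. Probab. **24** (2019).

[9] G. Cipolloni, L. Erdős and D. Schröder, *Fluctuation around the circular law for random matrices with real entries*, arXiv:2002.02438, Theorem 2.8.

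[10] M. Fernandez V and A. R. Polavarapu, arXiv:2608.30722.

[11] T. Banks and A. Casher, Nucl. Phys. B **169**, 103 (1980).

[12] V. Koltchinskii and S. Mendelson, Int. Math. Res. Not. **2015**, 12991 (2015).

[13] M. Rudelson and R. Vershynin, Adv. Math. **218**, 600 (2008).

[14] W. Hachem, P. Loubaton and J. Najim, Ann. Appl. Probab. **17**, 875 (2007).

[15] P. Bourgade, L. Erdős and H.-T. Yau, Duke Math. J. **163**, 1127 (2014); D. Dereudre, A. Hardy, T. Leblé and M. Maïda, Commun. Pure Appl. Math. **74**, 172 (2021).

[16] C. J. Preston, Commun. Math. Phys. **36**, 233 (1974); S. Karlin and Y. Rinott, J. Multivariate Anal. **10**, 467 (1980).
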